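\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Clip}{Clip}

\title{Convergence of Adaptive Inertia:\\ A Short Proof by One-Step Recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Inertia (Adai) is a stochastic momentum method in which every
parameter has its own time-varying momentum coefficient. Its convergence
theorem, due to Xie et al.\ (2022), is derived from four lemmas that unroll
the momentum, work in dimension one, and treat the coefficients as non-random.
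We give a simpler proof. In the setting of that derivation, a single induction
yields the stated bound with one of its three terms removed. For arbitrary
parameter-wise schedules in any dimension, three one-step inequalities yield
the same bound, as well as a stronger one that does not assume bounded
gradients. We also show that a restriction on the coefficients cannot be
avoided. When they are computed from the noisy gradients by Adai's own rule,
the theorem is false, even for the default hyperparameters. In that case we
prove convergence up to a noise floor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Adai \citep{xie2022adai} keeps one learning rate for all parameters and adapts
the momentum coefficient, or \emph{inertia}, of each parameter separately. Its
optimization guarantee is Theorem~4 of that paper, which bounds the expected
squared gradient norm by $\mathcal{O}(1/\sqrt{T})$ with explicit constants.
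This is the theorem we reprove; the diffusion approximations of that paper are
not our subject. The published proof writes the momentum as a weighted sum of
all past gradients, solves two extremal problems for the weights, and bounds
the resulting double sums.

Stochastic momentum has been studied mostly with a constant scalar coefficient.
One line of work follows an auxiliary sequence that moves like SGD
\citep{yan2018unified,yu2019linear,liu2020improved,defazio2020momentum}.
Another unrolls the momentum, as in the proof by
\citet[Theorem~B.1]{defossez2022simple}, the simplest earlier one known to us.
Varying scalar coefficients have been treated when they increase in stages
\citep{liu2020improved}, when they change ever more slowly
\citep{vidyasagar2025convergence}, and within the analysis of Adam
\citep{zou2019sufficient}. Fixed diagonal coefficients appear in
\citet{yuan2016influence}. We know of no earlier result that gives the bound
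claimed for Adai when the coefficients vary freely over both time and
parameters.

This note makes three contributions. \textbf{1)} For inertia shared by all
parameters, which is the case the published proof addresses, we replace the
four lemmas by one induction. \textbf{2)} We prove the bound for parameter-wise
inertia, with the published constants and with or without bias correction.
Neither proof unrolls the momentum or uses an auxiliary iterate, and the only
outside fact either one needs is the descent inequality for smooth functions.
Table~\ref{table:compare} gives a comparison. \textbf{3)} Like the published
proof, both of ours take the inertia to be independent of the gradient noise.
The published statement omits this hypothesis, and we prove that it is false
as printed.

\begin{table}[h]
\caption{Three proofs of the convergence bound. All three take the inertia
schedule to be non-random.}
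\label{table:compare}
\begin{center}
\begin{small}
\begin{tabular}{l|c|c|c}
\toprule
 & \citet{xie2022adai} & Theorem~\ref{th:shared} & Theorem~\ref{th:main}\\
\midrule
Auxiliary lemmas & 4 & 0 & 0\\
Arbitrary variation in time & \checkmark & \checkmark & \checkmark\\
Parameter-wise inertia & asserted & $\times$ & \checkmark\\
Allows unbounded gradients & $\times$ & $\times$ & \checkmark\\
\bottomrule
\end{tabular}
\end{small}
\end{center}
\end{table}

Section~\ref{sec:setup} fixes the notation and states the claim.
Sections~\ref{sec:shared}, \ref{sec:param} and \ref{sec:noise} treat shared,
parameter-wise and noise-dependent inertia in turn, and
Section~\ref{sec:conclusion} sums up. All proofs are in
Appendix~\ref{sec:proofs}.

\section{Adai and Its Convergence Claim}
\label{sec:setup}

We set up the recursion first and then explain how the published statement has
to be read.

\subsection{Prerequisites}

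Let $L:\mathbb{R}^n\to\mathbb{R}$ be the loss, $\theta_0$ a fixed initial point,
and $\eta>0$ the learning rate. Write $h_k=\nabla L(\theta_k)$ for the true
gradient and $g_k=h_k+\xi_k$ for the stochastic gradient. We study
\begin{align}
\label{eq:rule}
m_k=B_km_{k-1}+(I-B_k)g_k,\qquad \theta_{k+1}=\theta_k-\eta m_k,\qquad m_{-1}=0,
\end{align}
where each $B_k$ is diagonal with entries in $[0,\beta]$ and
$\beta=1-\epsilon\in[0,1)$. The number $\beta$ is called $\beta_{1,\max}$ in
\citet{xie2022adai}.

\textbf{The inertia rule of Adai.} With element-wise operations and $v_{-1}=0$,
Adai sets
\begin{align}
\label{eq:adai}
v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\qquad
\hat v_k=\frac{v_k}{1-\beta_2^{k+1}},\qquad
B_k=\diag\Clip\Big(1-\frac{\beta_0\hat v_k}{\bar v_k},\,0,\,\beta\Big),
\end{align}
where $\bar v_k$ is the mean of the entries of $\hat v_k$.\footnote{If
$\bar v_k=0$, any fixed admissible $B_k$ may be used.} The defaults are
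$\beta_0=0.1$, $\beta_2=0.99$ and $\epsilon=0.001$.

\textbf{Bias correction is a change of schedule.} Adai steps along
$\hat m_k=(I-\Pi_k)^{-1}m_k$, where $\Pi_k=B_0\cdots B_k$, while the published
proof steps along $m_k$. Substitution gives
\[
\hat m_k=\hat B_k\hat m_{k-1}+(I-\hat B_k)g_k,\qquad
\hat B_k=(B_k-\Pi_k)(I-\Pi_k)^{-1}.
\]
Here $0\preceq\hat B_k\preceq B_k$ and $\hat B_0=0$. So \eqref{eq:rule} covers
both versions.

\begin{assumption}[Smoothness]
\label{as:smooth}
The gradient $\nabla L$ is $\Ls$-Lipschitz with $\Ls>0$, and $L\ge L^\star$.
\end{assumption}

\begin{assumption}[Gradient Noise]
\label{as:noise}
$\E[\xi_k\mid\xi_0,\dots,\xi_{k-1}]=0$ and $\E\|\xi_k\|^2\le\delta^2$ for all $k$.
\end{assumption}

Under these assumptions all iterates have finite second moments, by induction.
We run $T$ steps and put
\[
\Delta=L(\theta_0)-L^\star,\qquad s=\Ls\eta,\qquad d_k=h_{k+1}-h_k,
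\qquad\text{so that}\quad \|d_k\|\le s\|m_k\|.
\]
The descent inequality
$L(y)\le L(x)+\ip{\nabla L(x)}{y-x}+\frac{\Ls}{2}\|y-x\|^2$ with
$y=x-\nabla L(x)/\Ls$ gives $\|\nabla L(x)\|^2\le2\Ls(L(x)-L^\star)$. Summing the
descent inequality along the iterates, and using this bound at $\theta_T$, gives
\begin{align}
\label{eq:descent}
\sum_{k<T}\Big(\ip{h_k}{m_k}-\frac s2\|m_k\|^2\Big)
\le\frac{\Delta}{\eta}-\frac{\|h_T\|^2}{2s}.
\end{align}
Convexity of the square in each coordinate gives, for all vectors $x$ and $y$,
\begin{align}
\label{eq:convex}
\|B_kx+(I-B_k)y\|^2\le\beta\|x\|^2+\|y\|^2.
\end{align}

\subsection{The Claim}

Theorem~4 of \citet{xie2022adai} asserts that Assumptions~\ref{as:smooth} and
\ref{as:noise}, together with $\|\nabla L\|\le G$ and $\eta\le C/\sqrt T$, imply
\begin{align}
\label{eq:claim}
\min_{k<T}\E\|h_k\|^2\le\frac{C_1+C_2+C_3}{\sqrt T},\qquad
C_1=\frac{\Delta}{\epsilon C},\quad
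C_2=\frac{\beta CG^2}{2\epsilon^2},\quad
C_3=\frac{\Ls C(G^2+\delta^2)}{2\epsilon^2}.
\end{align}
Two corrections are needed. First, the learning rate must be $\eta=C/\sqrt T$.
Indeed, as $\eta\to0$ the left side tends to $\|h_0\|^2$, however large $T$ is.
Our bounds are stated for every $\eta>0$. Second, Lemma~2 of that paper moves
products of inertia coefficients outside expectations. This uses the following
hypothesis, which Proposition~\ref{pr:counter} shows cannot be dropped.

\begin{assumption}[Inertia Schedule]
\label{as:schedule}
The matrices $B_k$ are non-random.
\end{assumption}

No monotonicity or regularity in $k$ is required. The rule \eqref{eq:adai}
satisfies Assumption~\ref{as:schedule} for full-batch gradients, and in
dimension one, where it gives constant inertia.

\section{Analysis of Shared Inertia}
\label{sec:shared}

This section treats $B_k=b_kI$, which includes the one-dimensional case of the
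published proof. It serves as a direct comparison with that proof and is not
needed later.

\begin{theorem}[Convergence with Shared Inertia]
\label{th:shared}
Let Assumptions~\ref{as:smooth}--\ref{as:schedule} hold, with $B_k=b_kI$ and
$\|\nabla L\|\le G$. Then
\[
\min_{k<T}\E\|h_k\|^2\le\frac{\Delta}{\epsilon\eta T}
+\frac{\Ls\eta(G^2+\delta^2)}{2\epsilon^2}.
\]
For $\eta=C/\sqrt T$ this is \eqref{eq:claim} without the term $C_2$.
\end{theorem}

Appendix~\ref{pf:shared} contains the proof. If all the gradients are large in
mean square, then a lower bound on $\E\ip{h_k}{m_k}$ passes from each step to
the next, whatever $b_k$ is. Every step then lowers the expected loss by a fixed
amount. A one-step recursion for such an inner product was used for Adam by
\citet{zou2019sufficient}. We close it with a constant lower bound instead of
unrolling it.

\section{Analysis of Parameter-wise Inertia}
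\label{sec:param}

We now prove the claim for general diagonal schedules.

\textbf{Dimension one does not suffice.} Smoothness and the variance bound
couple the coordinates. Moreover, $m_k$ is no longer a convex combination of
stochastic gradients. For example, $m_{k-1}=(1,0)$, $g_k=(0,1)$ and
$B_k=\diag(\beta,0)$ give $m_k=(\beta,1)$, which is longer than both vectors. So
the estimate $\E\|m_k\|^2\le G^2+\delta^2$, on which the published proof and
Theorem~\ref{th:shared} rely, is not available.

\begin{theorem}[Convergence with Parameter-wise Inertia]
\label{th:main}
Let Assumptions~\ref{as:smooth}--\ref{as:schedule} hold, and put
$r=\frac{\Ls\eta(1+\beta)}{2(1-\beta)}$. Then
\begin{align}
\label{eq:main}
\frac{1-r}{T}\sum_{k<T}\E\|h_k\|^2\le\frac{\Delta}{\epsilon\eta T}
+\frac{\Ls\eta\delta^2}{2\epsilon^2}.
\end{align}
If in addition $\|\nabla L\|\le G$ and $\eta=C/\sqrt T$, then
\[
\min_{k<T}\E\|h_k\|^2\le\frac1T\sum_{k<T}\E\|h_k\|^2\le\frac{C_1+C_3}{\sqrt T},
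\]
and hence \eqref{eq:claim} holds.
\end{theorem}

Appendix~\ref{pf:main} contains the proof. It combines \eqref{eq:descent} with
one recursion for the size of the error $m_k-h_k$ and one for its correlation
with $h_k$. The first recursion is of a familiar kind; see, for example,
\citet{cutkosky2020momentum}. The second handles the parameter-wise inertia. At
each step, each coordinate of the correlation is multiplied by a number in
$[0,\beta]$, so the sum of the positive parts contracts however those numbers
are chosen.

\textbf{Comparison with known bounds.} At $\beta=0$, inequality \eqref{eq:main}
is the SGD bound of \citet{ghadimi2013stochastic}. For constant scalar inertia,
bounds with better dependence on $\epsilon$ are known \citep{liu2020improved}.
Because \eqref{eq:main} bounds an average, it extends by conditioning to random
schedules drawn before the run.

\section{Analysis of Noise-Dependent Inertia}
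\label{sec:noise}

It remains to see what happens without Assumption~\ref{as:schedule}.

\textbf{Adai can fail to converge.} The rule \eqref{eq:adai} makes the weight of
a stochastic gradient depend on its value, and this can reverse the sign of the
average update. The same mechanism is known for Adam
\citep{reddi2018convergence,zhou2019adashift}, and our example adapts it to
inertia.

\begin{proposition}[Failure of the Unrestricted Claim]
\label{pr:counter}
Let $0<\epsilon<\beta_0<\frac12$ and $0\le\beta_2<1$, as holds for the defaults.
There are a convex loss on $\mathbb{R}^2$ satisfying Assumption~\ref{as:smooth},
with $G=\sup\|\nabla L\|\in(0,\infty)$, and bounded i.i.d.\ noise of mean zero,
such that Adai with bias correction satisfies
\[
\lim_{\eta\to0}\ \inf_{k\ge0}\E\|h_k\|^2=G^2.
\]
Thus, for any $C>0$ and $\eta=C/\sqrt T$, the bound \eqref{eq:claim} fails for
all large $T$.
\end{proposition}

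See Appendix~\ref{pf:counter}. In this example $G$ is tiny compared with
$\delta$, so it says little about the practical performance of Adai.

\textbf{Adai converges up to a noise floor.} The following guarantee survives.

\begin{proposition}[Convergence to a Noise Floor]
\label{pr:floor}
Let Assumptions~\ref{as:smooth} and \ref{as:noise} hold. Let $B_0=0$, as under
bias correction, and let the other $B_k$ depend on the noise in any way. If
$\Ls\eta\le\epsilon/2$, then
\[
\frac1T\sum_{k<T}\E\|h_k\|^2\le\frac{2\Delta}{\eta T}+\frac{2\delta^2}{\epsilon}.
\]
\end{proposition}

See Appendix~\ref{pf:floor}. Minibatches large enough to make
$\delta^2=\mathcal{O}(1/\sqrt T)$ therefore restore the claimed rate in $T$ for
the unmodified algorithm. \citet{zaheer2018adaptive} use the same remedy for
adaptive learning rates.

\section{Conclusion}
\label{sec:conclusion}

The convergence bound for Adai follows from one-step recursions. One induction
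suffices for shared inertia, and three inequalities suffice for parameter-wise
inertia. In both cases the term $C_2$ disappears, and for $r<1$ the gradient
bound is not needed. The bound holds for every inertia schedule that is fixed
independently of the noise. It does not hold in general for the noise-dependent
rule of Adai, which converges only up to a noise floor.

\begin{thebibliography}{99}

\bibitem[Cutkosky and Mehta(2020)]{cutkosky2020momentum}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD. In \emph{ICML}, 2020.

\bibitem[Defazio(2020)]{defazio2020momentum}
A.~Defazio.
Momentum via primal averaging: Theoretical insights and learning rate schedules
for non-convex optimization. arXiv:2010.00406, 2020.

\bibitem[D\'efossez et~al.(2022)]{defossez2022simple}
A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier.
A simple convergence proof of Adam and Adagrad.
\emph{Transactions on Machine Learning Research}, 2022.

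\bibitem[Ghadimi and Lan(2013)]{ghadimi2013stochastic}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming.
\emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

\bibitem[Liu et~al.(2020)]{liu2020improved}
Y.~Liu, Y.~Gao, and W.~Yin.
An improved analysis of stochastic gradient descent with momentum.
In \emph{NeurIPS}, 2020.

\bibitem[Reddi et~al.(2018)]{reddi2018convergence}
S.~J. Reddi, S.~Kale, and S.~Kumar.
On the convergence of Adam and beyond. In \emph{ICLR}, 2018.

\bibitem[Vidyasagar(2025)]{vidyasagar2025convergence}
M.~Vidyasagar.
Convergence of momentum-based optimization algorithms with time-varying
parameters. arXiv:2506.11904, 2025.

\bibitem[Xie et~al.(2022)]{xie2022adai}
Z.~Xie, X.~Wang, H.~Zhang, I.~Sato, and M.~Sugiyama.
Adaptive inertia: Disentangling the effects of adaptive learning rate and
momentum. In \emph{ICML}, PMLR 162:24430--24459, 2022. arXiv:2006.15815.

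\bibitem[Yan et~al.(2018)]{yan2018unified}
Y.~Yan, T.~Yang, Z.~Li, Q.~Lin, and Y.~Yang.
A unified analysis of stochastic momentum methods for deep learning.
In \emph{IJCAI}, 2018.

\bibitem[Yu et~al.(2019)]{yu2019linear}
H.~Yu, R.~Jin, and S.~Yang.
On the linear speedup analysis of communication efficient momentum SGD for
distributed non-convex optimization. In \emph{ICML}, 2019.

\bibitem[Yuan et~al.(2016)]{yuan2016influence}
K.~Yuan, B.~Ying, and A.~H. Sayed.
On the influence of momentum acceleration on online learning.
arXiv:1603.04136, 2016.

\bibitem[Zaheer et~al.(2018)]{zaheer2018adaptive}
M.~Zaheer, S.~Reddi, D.~Sachan, S.~Kale, and S.~Kumar.
Adaptive methods for nonconvex optimization. In \emph{NeurIPS}, 2018.

\bibitem[Zhou et~al.(2019)]{zhou2019adashift}
Z.~Zhou, Q.~Zhang, G.~Lu, H.~Wang, W.~Zhang, and Y.~Yu.
AdaShift: Decorrelation and convergence of adaptive learning rate methods.
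In \emph{ICLR}, 2019.

\bibitem[Zou et~al.(2019)]{zou2019sufficient}
F.~Zou, L.~Shen, Z.~Jie, W.~Zhang, and W.~Liu.
A sufficient condition for convergences of Adam and RMSProp.
In \emph{CVPR}, 2019.

\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:shared}}
\label{pf:shared}

\begin{proof}
Put $\mu=\min_{k<T}\E\|h_k\|^2$ and $\rho=s(G^2+\delta^2)/(2\epsilon)$. We must
show that $\epsilon\mu-\rho\le\Delta/(\eta T)$, so we may assume $\mu\ge\rho$.
Since $m_k$ is a non-random convex combination of $0,g_0,\dots,g_k$, we have
$s\,\E\|m_k\|^2\le s(G^2+\delta^2)=2\epsilon\rho$.

We claim that $\E\ip{h_k}{m_k}\ge p:=\epsilon\mu-\beta\rho$ for all $k<T$. For
$k=0$ the left side is $(1-b_0)\|h_0\|^2\ge\epsilon\mu$. If the claim holds for
$k-1$, then
\begin{align*}
\E\ip{h_k}{m_k}
&=(1-b_k)\E\|h_k\|^2+b_k\E\ip{h_{k-1}+d_{k-1}}{m_{k-1}}\\
&\ge(1-b_k)\mu+b_k(p-2\epsilon\rho)\\
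&\ge\epsilon\mu+\beta(p-2\epsilon\rho)
\;=\;p+\beta\epsilon(\mu-\rho)\;\ge\;p,
\end{align*}
where the last line uses $b_k\le\beta$ and $p-2\epsilon\rho\le\mu$. Now
\eqref{eq:descent} gives $\Delta/(\eta T)\ge p-\epsilon\rho=\epsilon\mu-\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
\label{pf:main}

\begin{proof}
The second assertion follows from \eqref{eq:main} by moving the $r$ term to the
right, because $rG^2\le\Ls\eta G^2/(2\epsilon^2)$. Inequality \eqref{eq:main} is
trivial for $r\ge1$, so let $r<1$. Put $c=\beta/\epsilon$. Then
$1+c=1/\epsilon$ and $r=s/2+cs$, so $cs<1$. With all sums over $0\le k<T$, define
\[
H=\sum\E\|h_k\|^2,\qquad M=\sum\E\|m_k\|^2,\qquad V=\sum\E\ip{h_k}{h_k-m_k},
\]
and abbreviate $a=\Delta/\eta$, $\nu=sT\delta^2/(2\epsilon^2)$ and
$K=sM+\frac12\E\|h_T\|^2$. The goal is
\[
(1-r)H\le(1+c)a+\nu.
\]
Steps 2 and 3 both start from the identity
\begin{align}
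\label{eq:error}
h_k-m_k=B_k(h_k-m_{k-1})-(I-B_k)\xi_k.
\end{align}

\emph{Step 1: descent.} Take expectations in \eqref{eq:descent}. Since
$1/s\ge c$,
\begin{align}
\label{eq:one}
H-V\le a+\tfrac s2M-\tfrac c2\E\|h_T\|^2=a+rM-cK.
\end{align}

\emph{Step 2: the size of the error.} The two terms in \eqref{eq:error} are
orthogonal in expectation, so
$\E\|h_k-m_k\|^2\le\beta^2\E\|h_k-m_{k-1}\|^2+\delta^2$. Also
$\|h_0-m_{-1}\|^2=\|h_0\|^2$, and $|\ip{d_k}{m_k}|\le s\|m_k\|^2$ gives
\[
\|h_{k+1}-m_k\|^2\le\|h_k-m_k\|^2+2s\|m_k\|^2+\|h_{k+1}\|^2-\|h_k\|^2.
\]
Summing, we get $(1-\beta^2)\sum\E\|h_k-m_k\|^2\le T\delta^2+2\beta^2K$. The sum
on the left equals $M-H+2V$. Multiplication by $s/(2\epsilon^2)$ gives
\begin{align}
\label{eq:two}
r(M-H+2V)\le\nu+c^2sK.
\end{align}

\emph{Step 3: the correlation of the error with the gradient.} Let
$u_k=\E[h_k\odot(h_k-m_k)]$, where $\odot$ is the element-wise product, and let
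$y_k=2h_k-m_k+d_k$. By \eqref{eq:error},
\[
u_0=B_0(h_0\odot h_0),\qquad u_{k+1}=B_{k+1}\big(u_k+\E[d_k\odot y_k]\big).
\]
Let $N_k$ be the sum of the positive entries of $u_k$. Real numbers satisfy
$dy\le(d+sy)^2/(4s)$, and the right side is nonnegative. Therefore
\[
N_0\le\beta\|h_0\|^2,\qquad N_{k+1}\le\beta(N_k+\E\tau_k),\qquad
\text{where }\tau_k=\frac{\|d_k+sy_k\|^2}{4s}.
\]
Summing gives $V\le\sum N_k\le c\big(\|h_0\|^2+\sum\E\tau_k\big)$. Expand the
square in $\tau_k$, using $2\ip{h_k}{d_k}=\|h_{k+1}\|^2-\|h_k\|^2-\|d_k\|^2$:
\begin{align*}
\tau_k={}&\tfrac{1-s^2}{4s}\|d_k\|^2-\tfrac{1+s}{2}\ip{d_k}{m_k}
+\tfrac s4\|m_k\|^2\\
&+s\ip{h_k}{h_k-m_k}+\tfrac{1+s}{2}\big(\|h_{k+1}\|^2-\|h_k\|^2\big).
\end{align*}
The first line is at most $s(1+s)\|m_k\|^2$, because $\|d_k\|\le s\|m_k\|$. Hence
$\sum\E\tau_k\le(1+s)K+sV-\frac12\|h_0\|^2$. Since
$\frac12\|h_0\|^2\le\Ls\Delta=sa$, we obtain
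\begin{align}
\label{eq:three}
(1-cs)V\le c(1+s)(K+a).
\end{align}

\emph{Step 4: conclusion.} Adding \eqref{eq:one} and \eqref{eq:two} gives
\[
(1-r)H\le a+\nu+(1-2r)V-c(1-cs)K.
\]
Suppose $V\ge0$. We have $(1-2r)(1+s)=(1-s-2cs)(1+s)\le1-2cs\le(1-cs)^2$. So
\eqref{eq:three} gives $(1-2r)V\le c(1-cs)(K+a)$. The terms in $K$ cancel, and
the goal follows.

Suppose $V<0$. Then $H\le a+sM/2$ by \eqref{eq:one}, and
$\epsilon M\le H+T\delta^2$ by \eqref{eq:convex}. Hence $H\le a+rH+\nu$, and the
goal follows again.
\end{proof}

\subsection{Proof of Proposition \ref{pr:counter}}
\label{pf:counter}

\begin{proof}
\emph{Step 1: the problem.} Let $S^2=1/(\epsilon(1-\beta_2))$, and choose an
integer $R\ge1$ with $S^2\beta_2^R\le1$. Put
\[
\kappa=2(\beta_0-\epsilon)(1-2\beta_0)^{R-1}\in(0,1),\qquad \gamma=4^{-R-1}\kappa.
\]
Let $\varphi(z)=\int_{-\infty}^z\Clip(w+2,0,1)\,dw$, and take
$L(\theta)=\gamma\varphi(\theta^{(1)})$ and $\theta_0=0$. This loss is convex,
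nonnegative and $\gamma$-smooth, with $G=\gamma$. Let $Y_k\in\{\pm1\}$ be i.i.d.\
with mean $\gamma$, and let $\zeta_k$ be fair signs, independent of each other
and of the $Y_k$. Define
\[
\xi_k=\big(Y_k-\gamma,\ S\zeta_k\mathbf{1}\{Y_k=1\}\big).
\]
Whenever $\theta_k^{(1)}\ge-1$, we have $\|h_k\|=G$ and
$g_k=(Y_k,\,S\zeta_k\mathbf{1}\{Y_k=1\})$. We first feed Adai these gradients at
every step. The resulting momentum does not depend on $\eta$.

\emph{Step 2: the inertia.} We have $\hat v_k=(1,w_k)$, where $w_k$ is a weighted
average of the numbers $S^2\mathbf{1}\{Y_j=1\}$ for $j\le k$. The index $k$ has
weight at least $1-\beta_2$, and the indices $j\le k-R$ have total weight at most
$\beta_2^R$. The first coordinate $x_k\in[-1,1]$ of the uncorrected momentum obeys
\[
x_k=x_{k-1}+\alpha_k(Y_k-x_{k-1}),\qquad
\alpha_k=\max\Big\{\epsilon,\frac{2\beta_0}{1+w_k}\Big\}\le2\beta_0.
\]
If $Y_k=1$, then $w_k\ge1/\epsilon$, so $\alpha_k=\epsilon$. Therefore
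$(\alpha_k-\epsilon)(Y_k-x_{k-1})\le0$ for either value of $Y_k$.

For $k\ge R$, let $A_k$ be the event that $Y_{k-R}=1$ and
$Y_{k-R+1}=\dots=Y_k=-1$; for $k<R$, let $A_k$ be empty. On $A_k$ we have
$w_k\le1$, so $\alpha_k\ge\beta_0$. On this event also $1+x_{k-R}\ge2\epsilon$,
and each of the next $R-1$ steps multiplies $1+x$ by at least $1-2\beta_0$. So
$(\alpha_k-\epsilon)(Y_k-x_{k-1})\le-\epsilon\kappa$ on $A_k$. In all cases,
\begin{align}
\label{eq:drift}
x_k-x_{k-1}\le\epsilon\big(Y_k-\kappa\mathbf{1}_{A_k}-x_{k-1}\big).
\end{align}

\emph{Step 3: the drift is uphill.} For $k\ge R$ we have
$\kappa\,\mathbb{P}(A_k)\ge\kappa4^{-R}/2=2\gamma$. Along each residue class
modulo $R+1$, these events are independent and equally likely. Summing
\eqref{eq:drift} and applying the strong law of large numbers gives
\[
\limsup_{j\to\infty}\frac1j\sum_{k<j}x_k\le\gamma-2\gamma<0
\qquad\text{almost surely.}
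\]
The bias-corrected momentum satisfies $|\hat x_k-x_k|\le\beta^{k+1}/\epsilon$,
which is summable. Hence $W=\sup_{j\ge0}\sum_{k<j}\hat x_k$ is finite almost
surely.

On the event $\{\eta W\le1\}$, induction on $j$ shows that the actual run
receives the gradients of Step~1 and satisfies
$\theta_j^{(1)}=-\eta\sum_{k<j}\hat x_k\ge-1$ for all $j$. Therefore
\[
G^2\ge\inf_k\E\|h_k\|^2\ge G^2\,\mathbb{P}(\eta W\le1),
\]
and the right side tends to $G^2$ as $\eta\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:floor}}
\label{pf:floor}

\begin{proof}
Keep the notation $c$, $H$ and $M$ of Appendix~\ref{pf:main}. By \eqref{eq:error}
and $B_0=0$, we can write $m_k-h_k=w_k+z_k$, where $w_0=0$, $z_0=\xi_0$ and
\[
w_k=B_k(w_{k-1}-d_{k-1}),\qquad z_k=B_kz_{k-1}+(I-B_k)\xi_k\qquad(k\ge1).
\]
We have $\|w_k\|\le\beta\|w_{k-1}\|+\epsilon\,cs\|m_{k-1}\|$. Squaring by
convexity and summing gives $\sum\E\|w_k\|^2\le c^2s^2M$. By \eqref{eq:convex},
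$\sum\E\|z_k\|^2\le T\delta^2/\epsilon$. Substituting
$2\ip{h_k}{m_k}=\|h_k\|^2+\|m_k\|^2-\|m_k-h_k\|^2$ into \eqref{eq:descent} now
gives
\[
H+(1-s)M\le\frac{2\Delta}{\eta}+2c^2s^2M+\frac{2T\delta^2}{\epsilon}.
\]
Since $s\le\epsilon/2$, we have $s+2c^2s^2\le1$, so the terms in $M$ can be
dropped.
\end{proof}

\end{document}
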